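# Soundness of an Owicki-Gries Separation Logic by Stable Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concurrent separation logic of Meyer, Wies, and Wolff verifies one thread in isolation and afterwards checks the recorded predicates against the recorded interferences. Its published soundness proof uses two step-indexed safety predicates and eleven lemmas. We prove the same theorem, under the same assumptions, from one predicate transformer and two short lemmas. The argument also covers the extension of the logic to computation histories, whose soundness statement is false as printed. We prove that statement when the recorded predicates are closed under stuttering and either the program does not end in an explicit `skip` or the postcondition survives the removal of a final stuttering step. Counterexamples show that neither proviso can be omitted.

## 1 Introduction

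Thread-modular verification promises that a proof about one thread is a proof about arbitrarily many. In the logic of Meyer, Wies, and Wolff [2022], this promise is the soundness theorem: a Hoare triple derived for an isolated thread holds for the whole library, provided its precondition and the predicates recorded in its derivation are interference-free. Their reasoning about futures and histories is built on this result, and later work imports it [Meyer et al. 2023a,b].

The only proof of the theorem that we know is the original one [Meyer et al. 2022, Appendix E]. It defines safety for $k$ steps, once for threads and once for configurations, and shows that each proof rule preserves safety. This takes eleven lemmas, nine inductions on $k$, and an induction on derivations. Loops alone require three lemmas. Most of this work arises because safety is defined by transitions, so each proof rule has to be checked against the transitions of the program in its conclusion.

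***Contributions.*** Our first contribution is a proof in which the proof rules and the transition rules are never compared with each other. Each is compared with a weakest precondition defined by recursion on the program text. We obtain the soundness theorem [Meyer et al. 2022, Theorem 4.2] in full, including the frame rule, failing commands, and infinitely many threads. The complete proof is Appendix A. It invokes no external result, although its ingredients are classical (§6).

Our second contribution concerns histories. We give two counterexamples to the literal statement of [Meyer et al. 2022, Theorem 7.5]. We then prove it under two additional assumptions: the recorded predicates are closed under stuttering, and either the program does not end in `skip` or the postcondition is closed under removing a final stuttering step. The transformer and the two lemmas carry over.

## 2 Overview

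The recorded interferences induce a relation $R$ on global states. A predicate is *stable* if $R$ cannot invalidate it, and $\lfloor x\rfloor$ denotes the largest stable subset of $x$. We take Dijkstra's weakest liberal precondition and change only the clause for atomic commands: a command must respect $R$ and must land in the stable part of its postcondition. Call the result $W(\mathtt{st},q)$. Soundness follows from one invariant:

> A thread whose remaining code is $\mathtt{st}$ has its state in $\lfloor W(\mathtt{st},q)\rfloor$.

***Establishing the Invariant.*** A derivation of $\{p\}\,\mathtt{st}\,\{q\}$ that passes the interference-freedom check yields $p\subseteq W(\mathtt{st},q)$. Sequence, choice, loop, and consequence are handled as in sequential Hoare logic. Framing needs care, because the check sees a predicate only after all frames have been attached. We therefore carry the accumulated frame down to the atomic commands.

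***Maintaining the Invariant.*** For the thread that moves, a control-flow step amounts to unfolding the definition of $W$. The step respects $R$, so all other threads keep the invariant by stability. This half of the argument involves neither derivations nor separating conjunction.

## 3 Programming Model

We recall the model of Meyer et al. [2022], which follows abstract separation logic [Calcagno et al. 2007].

***States.*** A state is a pair $(g,l)$ of a global and a local component. The states form a separation algebra $(\Sigma,*,\mathsf{emp})$, that is, a partial commutative monoid with a set of units. Here $\Sigma\subseteq\Sigma_{\mathsf G}\times\Sigma_{\mathsf L}$, and composition, where defined, is componentwise. Predicates are subsets of $\Sigma$, and
$$p*q\triangleq\{s*t\mid s\in p,\ t\in q,\ s*t\text{ defined}\}.$$
This operation is associative, distributes over unions, and has unit $\mathsf{emp}$.

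***Commands.*** A command $c$ maps a state $s$ to a predicate $[\![c]\!](s)$ or to $\mathsf{abort}$, a top element that is contained in no predicate. We set $[\![c]\!](p)\triangleq\bigcup_{s\in p}[\![c]\!](s)$. The command $\mathtt{skip}$ has $[\![\mathtt{skip}]\!](s)=\{s\}$. All commands are local:
$$[\![c]\!](p)\subseteq q\quad\text{implies}\quad[\![c]\!](p*o)\subseteq q*o.\tag{LocCom}$$

***Concurrency Libraries.*** Programs are given by $\mathtt{st}::=c\mid\mathtt{st}+\mathtt{st}\mid\mathtt{st};\mathtt{st}\mid\mathtt{st}^*$. Five rules generate the control-flow relation:
$$c\xrightarrow{c}\mathtt{skip}\qquad\quad \mathtt{skip};\mathtt{st}\xrightarrow{\mathtt{skip}}\mathtt{st}\qquad\quad \mathtt{st}_1+\mathtt{st}_2\xrightarrow{\mathtt{skip}}\mathtt{st}_i\quad(i=1,2)$$
$$\mathtt{st}^*\xrightarrow{\mathtt{skip}}\mathtt{skip}+(\mathtt{st};\mathtt{st}^*)\qquad\quad\frac{\mathtt{st}_1\xrightarrow{c}\mathtt{st}_1'}{\mathtt{st}_1;\mathtt{st}_2\xrightarrow{c}\mathtt{st}_1';\mathtt{st}_2}$$

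A configuration consists of a global state $g$ and a pair $(l_i,\mathtt{st}_i)$ for every thread $i\in\mathbb N$. A transition picks a thread $i$, a step $\mathtt{st}_i\xrightarrow{c}\mathtt{st}'$, and a successor $(g',l')\in[\![c]\!](g,l_i)$. It replaces $g,l_i,\mathtt{st}_i$ by $g',l',\mathtt{st}'$ and changes nothing else. Thread $i$ is *terminated* if $\mathtt{st}_i=\mathtt{skip}$. A configuration is *initial* for $p$ and $\mathtt{st}$ if $(g,l_i)\in p$ and $\mathtt{st}_i=\mathtt{st}$ for all $i$.

## 4 The Owicki-Gries Logic

The definitions in this section are also those of Meyer et al. [2022].

**Definition 4.1.** We write $\models\{p\}\,\mathtt{st}\,\{q\}$ if, in every configuration reachable from one that is initial for $p$ and $\mathtt{st}$, every terminated thread $i$ satisfies $(g,l_i)\in q$.

***Interference.*** An interference $(o,c)$ consists of a guard predicate $o$ and a command $c$. It acts on the state of another thread by
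$$[\![(o,c)]\!](g,l)\triangleq\{(g',l)\mid\exists l_1,l_2.\ (g,l_1)\in o\ \wedge\ (g',l_2)\in[\![c]\!](g,l_1)\}.$$
A set of predicates $\mathbb P$ is *interference-free* under a set of interferences $\mathbb I$ if $[\![(o,c)]\!](s)\subseteq p$ whenever $(o,c)\in\mathbb I$ and $s\in p\in\mathbb P$.

The pair $(p,c)$ is *effectful* if $c$ can change the global component of some state in $p$. The set $\mathsf{inter}(p,c)$ is $\{(p,c)\}$ in that case and empty otherwise. Interference sets are identified up to taking the union of guards of the same command. The sets $\mathbb P*o$ and $\mathbb I*o$ result from composing every predicate, respectively every guard, with $o$.

***Program Logic.*** Judgments are derived by six rules.

$$\frac{[\![c]\!](p)\subseteq q}{\{q\},\mathsf{inter}(p,c)\Vdash\{p\}\,c\,\{q\}}\ \text{(com-sem)}\qquad\frac{\mathbb P,\mathbb I\Vdash\{p\}\,\mathtt{st}\,\{q\}}{\mathbb P*o,\ \mathbb I*o\Vdash\{p*o\}\,\mathtt{st}\,\{q*o\}}\ \text{(frame)}$$

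$$\frac{p\subseteq p'\qquad\mathbb P_1,\mathbb I_1\Vdash\{p'\}\,\mathtt{st}\,\{q'\}\qquad q'\subseteq q}{\mathbb P_1\cup\mathbb P_2,\ \mathbb I_1\cup\mathbb I_2\Vdash\{p\}\,\mathtt{st}\,\{q\}}\ \text{(infer-sem)}$$

$$\frac{\mathbb P_1,\mathbb I_1\Vdash\{p\}\,\mathtt{st}_1\,\{r\}\qquad\mathbb P_2,\mathbb I_2\Vdash\{r\}\,\mathtt{st}_2\,\{q\}}{\{r\}\cup\mathbb P_1\cup\mathbb P_2,\ \mathbb I_1\cup\mathbb I_2\Vdash\{p\}\,\mathtt{st}_1;\mathtt{st}_2\,\{q\}}\ \text{(seq)}$$

$$\frac{\mathbb P_1,\mathbb I_1\Vdash\{p\}\,\mathtt{st}_1\,\{q\}\qquad\mathbb P_2,\mathbb I_2\Vdash\{p\}\,\mathtt{st}_2\,\{q\}}{\mathbb P_1\cup\mathbb P_2,\ \mathbb I_1\cup\mathbb I_2\Vdash\{p\}\,\mathtt{st}_1+\mathtt{st}_2\,\{q\}}\ \text{(choice)}$$

$$\frac{\mathbb P,\mathbb I\Vdash\{p\}\,\mathtt{st}\,\{p\}}{\{p\}\cup\mathbb P,\ \mathbb I\Vdash\{p\}\,\mathtt{st}^*\,\{p\}}\ \text{(loop)}$$

**Theorem 4.2 (Soundness).** *If $\mathbb P,\mathbb I\Vdash\{p\}\,\mathtt{st}\,\{q\}$, the set $\mathbb P$ is interference-free under $\mathbb I$, and $p\in\mathbb P$, then $\models\{p\}\,\mathtt{st}\,\{q\}$.*

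Appendix A gives the proof. It also shows that, under these assumptions, no thread ever reaches a command that aborts. Moreover, it never uses the predicates that (seq) and (loop) add to $\mathbb P$, so the theorem remains true if those two rules record nothing of their own.

## 5 Histories

***History Semantics.*** For hindsight reasoning, Meyer et al. [2022, §7 and Appendix G] replace states by *histories* $\sigma\in\Sigma^+$. Histories of equal length compose pointwise, with units $\mathsf{emp}^+$. We view a history as a pair $(\gamma,\lambda)$ of a global and a local sequence. For a non-empty sequence $\sigma$, let $\hat\sigma$ be $\sigma$ with its last element repeated, a *stuttering step*.

Commands append their result,
$$[\![c]\!](\sigma\cdot s)\triangleq\{\sigma\cdot s\cdot s'\mid s'\in[\![c]\!](s)\},$$
and abort if they abort on $s$. In particular, $[\![\mathtt{skip}]\!](\sigma)=\{\hat\sigma\}$. When one thread moves, the local sequence $\lambda$ of every other thread becomes $\hat\lambda$. Accordingly, an interference takes $(\gamma,\lambda)$ to histories $(\gamma',\hat\lambda)$, with $\gamma'$ determined as in §4.

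A predicate $a\subseteq\Sigma^+$ is *frameable* if $\sigma\in a$ implies $\hat\sigma\in a$. Rule (frame) is restricted to frameable $o$. We call $(a,c)$ effectful if $c$ can change the last global state of a history in $a$. One could instead count every extension of the global sequence as an effect. Our examples and proofs are valid under both readings.

***Two Counterexamples.*** Theorem 7.5 of Meyer et al. [2022] asserts Theorem 4.2 for this semantics without further assumptions. The first obstacle is that control-flow steps stutter without the derivation noticing.

**Example 5.1.** Let $c$ be `assume false`, which has no successors, and let $a$ contain the histories of length one. Rules (com-sem) and (loop) give $\{a\},\varnothing\Vdash\{a\}\,c^*\,\{a\}$, and there is no interference to check. Yet a thread can run $c^*\to\mathtt{skip}+(c;c^*)\to\mathtt{skip}$ and terminate with a history of length three.

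Frameable predicates remove this obstacle. A second one remains: the derivation regards a final `skip` as executed, whereas the semantics regards a thread at `skip` as already terminated.

**Example 5.2.** Let $a=\Sigma^+$ and let $b$ contain the histories of length at least two. Both are frameable. Rules (com-sem) and (infer-sem) give $\{a,b\},\mathsf{inter}(a,\mathtt{skip})\Vdash\{a\}\,\mathtt{skip}\,\{b\}$. An interference by `skip` only stutters, so the check succeeds. Yet in an initial configuration with histories of length one, every thread is terminated and violates $b$.

***Soundness.*** The following theorem accounts for both effects.

**Theorem 5.3 (Soundness for Histories).** *Suppose that $\mathbb P,\mathbb I\Vdash\{a\}\,\mathtt{st}\,\{b\}$, that $\mathbb P$ is interference-free under $\mathbb I$, that $a\in\mathbb P$, and that all predicates in $\mathbb P$ are frameable. In every configuration reachable from one that is initial for $a$ and $\mathtt{st}$, the history $\sigma$ of a terminated thread satisfies $\hat\sigma\in b$. Moreover, $\models\{a\}\,\mathtt{st}\,\{b\}$ holds if*

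1. *$\hat\sigma\in b$ implies $\sigma\in b$ for all $\sigma$, or*
2. *$\mathtt{st}$ does not end in $\mathtt{skip}$.*

The programs that *end in* $\mathtt{skip}$ are defined inductively: $\mathtt{skip}$ does, $\mathtt{st}_1;\mathtt{st}_2$ does if $\mathtt{st}_2$ does, and a choice does if one of its branches does. Loops and other commands do not. The proof is in Appendix B.

The now predicates $\Sigma^*\cdot p$ and past predicates $\Sigma^*\cdot p\cdot\Sigma^*$ used for hindsight reasoning are frameable, as are their combinations by $*$, $\cap$, and $\cup$. Their combinations by $\cap$ and $\cup$ also satisfy condition (1). Condition (2) permits `skip` in the middle of a program, where it serves to introduce past predicates.

## 6 Related Work

***Soundness Proofs.*** The logic and Theorem 4.2 are due to Meyer et al. [2022], whose proof is the closest to ours. Their step-indexed safety is in the style of Vafeiadis [2011]. The Views framework [Dinsdale-Young et al. 2013], from which they take the recording of predicates and interferences, defines its semantic triples coinductively over the transition relation. This removes the indices but still calls for closure arguments about the transitions of compound programs. For $W$, closure under sequence, choice, and iteration is read off the definition.

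An invariant that assigns an interference-free assertion to each thread is the idea of Owicki and Gries [1976]. Textbook and mechanized proofs obtain these assertions from annotated programs and show that execution preserves a correct annotation [Apt et al. 2009; Prensa Nieto 2002]. For the present logic, that route has to rebuild a derivation after every step, underneath any applications of consequence and framing. We need neither annotated programs nor derivations for the remaining code, because $W$ computes the assertion from that code.

***Predicate Transformers.*** Our proof combines known ideas. The clauses for compound programs are those of the weakest liberal precondition [Dijkstra 1976]. The relation $R$ serves as both rely and guarantee in the sense of Jones [1983]. Flanagan et al. [2002] use such relations to reduce each thread to a sequential program. The operator $\lfloor-\rfloor$ is the weakest stable stronger assertion of Vafeiadis [2008], in the notation of Wickerson et al. [2010]. Those two works also study how to avoid redundant stability checks.

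Showing that execution preserves a weakest precondition is familiar from Iris [Jung et al. 2018] and, as we recall it, from Jacobs and Piessens [2011]. Quantifying over frames to justify the frame rule is also standard [Birkedal and Yang 2007; Dinsdale-Young et al. 2013]. What we add is an arrangement of these ideas that reduces Theorem 4.2 to two inclusions.

***Histories.*** Meyer et al. [2023a] restate the soundness theorem for a variant of the history algebra, with a standing assumption that predicates are frameable. That assumption in Theorem 5.3 is therefore theirs. We have not seen the issue of Example 5.2 discussed before.

## A Proof of Theorem 4.2

For an interference set $\mathbb J$, let $g\mathrel{R_{\mathbb J}}g'$ hold if $g'=g$ or if there are $(o,c)\in\mathbb J$ and $l_1,l_2$ with $(g,l_1)\in o$ and $(g',l_2)\in[\![c]\!](g,l_1)$. This relation grows with $\mathbb J$ and is unaffected by joining guards.

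Fix $R\triangleq R_{\mathbb I}$ for the set $\mathbb I$ of the theorem. A predicate $x$ is *stable* if $(g,l)\in x$ and $g\mathrel{R}g'$ imply $(g',l)\in x$. Interference freedom says exactly that all members of $\mathbb P$ are stable. Unions of stable predicates are stable, so every $x$ has a largest stable subset $\lfloor x\rfloor$.

**Definition A.1.** The transformer $W$ is given by
$$\begin{aligned}
W(c,x)&\triangleq\bigl\{(g,l)\in\Sigma\ \bigm|\ [\![c]\!](g,l)\subseteq\{(g',l')\in\lfloor x\rfloor\mid g\mathrel{R}g'\}\bigr\}\\
W(\mathtt{st}_1;\mathtt{st}_2,x)&\triangleq W(\mathtt{st}_1,W(\mathtt{st}_2,x))\\
W(\mathtt{st}_1+\mathtt{st}_2,x)&\triangleq W(\mathtt{st}_1,x)\cap W(\mathtt{st}_2,x)\\
W(\mathtt{st}^*,x)&\triangleq\textstyle\bigcup\{y\mid y\subseteq x\cap W(\mathtt{st},y)\}.
\end{aligned}$$

By structural induction, $W(\mathtt{st},x)$ is monotone in $x$. Applying monotonicity to each $y$ in the last union gives
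$$W(\mathtt{st}^*,x)\subseteq x\cap W(\mathtt{st};\mathtt{st}^*,x).\tag{Unroll}$$
Since $\mathtt{skip}$ is the identity and $R$ is reflexive,
$$r\subseteq W(\mathtt{skip},x)\quad\text{for every stable }r\subseteq x.\tag{Skip}$$

### A.1 Derivations

**Lemma A.2.** *Let $\mathbb P',\mathbb I'\Vdash\{p\}\,\mathtt{st}\,\{q\}$. If all members of $\mathbb P'*o$ are stable and $R_{\mathbb I'*o}\subseteq R$, then $p*o\subseteq W(\mathtt{st},q*o)$.*

*Proof.* We use induction on the derivation, for all $o$ at once. In every rule other than (frame), the sets recorded in a premise are contained in those of the conclusion, so the induction hypothesis applies with the same $o$.

- **(com-sem)** Let $(g,l)=s*t$ with $s\in p$ and $t\in o$. By (LocCom), the premise, and stability of $q*o$,
$$[\![c]\!](g,l)\subseteq[\![c]\!](s)*\{t\}\subseteq q*o=\lfloor q*o\rfloor.$$
Consider a successor $(g',l')=s'*t$, where $s'\in[\![c]\!](s)$. If $(p,c)$ is effectful, then $\mathbb I'*o=\{(p*o,c)\}$, and so $g\mathrel{R}g'$. Otherwise $s'$ and $s$ have the same global component, so $g'=g$ and again $g\mathrel{R}g'$.
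- **(frame)** If the rule adds $o'$, apply the hypothesis with $o'*o$. By associativity, its assumptions and its conclusion are the ones at hand.
- **(infer-sem)** We have $p*o\subseteq p'*o\subseteq W(\mathtt{st},q'*o)\subseteq W(\mathtt{st},q*o)$.
- **(seq)** We have $p*o\subseteq W(\mathtt{st}_1,r*o)\subseteq W(\mathtt{st}_1,W(\mathtt{st}_2,q*o))$.
- **(choice)** We have $p*o\subseteq W(\mathtt{st}_i,q*o)$ for $i=1,2$.
- **(loop)** We have $p*o\subseteq W(\mathtt{st},p*o)$ for the body $\mathtt{st}$, so $y=p*o$ occurs in the union that defines $W(\mathtt{st}^*,p*o)$. ∎

### A.2 Control Flow

**Lemma A.3.** *If $\mathtt{st}\xrightarrow{c}\mathtt{st}'$ and $r\subseteq W(\mathtt{st},x)$ is stable, then $r\subseteq W(c,W(\mathtt{st}',x))$.*

*Proof.* We use induction on the control-flow rules, for all $x$ at once.

- **Case $c\xrightarrow{c}\mathtt{skip}$.** By (Skip), $r\subseteq W(c,x)=W(c,\lfloor x\rfloor)\subseteq W(c,W(\mathtt{skip},x))$.
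- **Case $\mathtt{skip};\mathtt{st}'\xrightarrow{\mathtt{skip}}\mathtt{st}'$.** The claim is the assumption.
- **Case $\mathtt{st}_1+\mathtt{st}_2\xrightarrow{\mathtt{skip}}\mathtt{st}_i$.** We have $r\subseteq W(\mathtt{st}_i,x)$. Apply (Skip).
- **Case $\mathtt{st}_1^*\xrightarrow{\mathtt{skip}}\mathtt{skip}+(\mathtt{st}_1;\mathtt{st}_1^*)$.** By (Unroll) and (Skip), $r\subseteq W(\mathtt{skip},x)\cap W(\mathtt{st}_1;\mathtt{st}_1^*,x)=W(\mathtt{st}',x)$. Apply (Skip) again.
- **Case $\mathtt{st}_1;\mathtt{st}_2\xrightarrow{c}\mathtt{st}_1';\mathtt{st}_2$.** Apply the hypothesis with $W(\mathtt{st}_2,x)$ in place of $x$. ∎

### A.3 Soundness

*Proof of Theorem 4.2.* We show that every reachable configuration satisfies
$$(g,l_i)\in\lfloor W(\mathtt{st}_i,q)\rfloor\quad\text{for all threads }i.\tag{Inv}$$

Lemma A.2 with $o=\mathsf{emp}$ gives $p\subseteq W(\mathtt{st},q)$. As $p\in\mathbb P$ is stable, initial configurations satisfy (Inv).

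Assume (Inv) and let $\mathtt{st}_i\xrightarrow{c}\mathtt{st}'$. Lemma A.3 with $r=\lfloor W(\mathtt{st}_i,q)\rfloor$ gives $(g,l_i)\in W(c,W(\mathtt{st}',q))$. Thus $c$ does not abort, and each successor $(g',l')$ satisfies
$$(g',l')\in\lfloor W(\mathtt{st}',q)\rfloor\qquad\text{and}\qquad g\mathrel{R}g'.$$
The first fact is (Inv) for thread $i$. The second preserves (Inv) for every other thread, by stability.

For a terminated thread, (Inv) gives $(g,l_i)\in W(\mathtt{skip},q)$. Hence $\{(g,l_i)\}=[\![\mathtt{skip}]\!](g,l_i)\subseteq q$. ∎

## B Proof of Theorem 5.3

We read Appendix A over histories with two changes. In the definition of $R_{\mathbb J}$, the alternative $g'=g$ becomes $\gamma'=\hat\gamma$. A predicate $x$ is now stable if $(\gamma,\lambda)\in x$ and $\gamma\mathrel{R}\gamma'$ imply $(\gamma',\hat\lambda)\in x$. Thus *stable* means *frameable and interference-free*, and all members of $\mathbb P$ are stable.

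Definition A.1, monotonicity, and (Unroll) are unchanged. Three places depend on the model.

***Property (Skip).*** Let $r\subseteq x$ be stable and $(\gamma,\lambda)\in r$. The only successor under $\mathtt{skip}$ is $(\hat\gamma,\hat\lambda)$. We have $\gamma\mathrel{R}\hat\gamma$, so this successor lies in $r\subseteq\lfloor x\rfloor$. Hence (Skip) holds, and the proof of Lemma A.3 applies as written.

***Lemma A.2.*** We restrict the lemma to frameable $o$. This suffices because $\mathsf{emp}^+$ is frameable, and $\widehat{\sigma*\tau}=\hat\sigma*\hat\tau$ shows that $o'*o$ is frameable when $o'$ and $o$ are. For (com-sem), let $(\gamma,\lambda)=\sigma*\tau$ with $\sigma\in p$ and $\tau\in o$. Applying (LocCom) to the last states and using $\hat\tau\in o$ gives
$$[\![c]\!](\gamma,\lambda)\subseteq[\![c]\!](\sigma)*\{\hat\tau\}\subseteq q*o=\lfloor q*o\rfloor.$$
Consider a successor $(\gamma',\lambda')=\sigma'*\hat\tau$, where $\sigma'\in[\![c]\!](\sigma)$. If $(p,c)$ is effectful, then $\gamma\mathrel{R}\gamma'$ as before. Otherwise both factors repeat their last global state, so $\gamma'=\hat\gamma$ and again $\gamma\mathrel{R}\gamma'$. The remaining cases are unchanged.

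***The Invariant.*** A thread that does not move passes from $(\gamma,\lambda)$ to $(\gamma',\hat\lambda)$ with $\gamma\mathrel{R}\gamma'$, which preserves stable predicates. The argument of §A.3 therefore shows that the history $\sigma_i$ of thread $i$ always lies in $\lfloor W(\mathtt{st}_i,b)\rfloor$. For a terminated thread we obtain $\{\hat\sigma_i\}=[\![\mathtt{skip}]\!](\sigma_i)\subseteq b$. This proves the first claim, and with it validity under condition (1).

For condition (2), we maintain one more invariant:

> If $\mathtt{st}_i$ ends in $\mathtt{skip}$, then $\sigma_i\in\lfloor b\rfloor$, and $\mathtt{st}_i$ is $\mathtt{skip}$ or has the form $\mathtt{skip}+(\mathtt{u};\mathtt{u}^*)$.

It holds vacuously at the start, and steps of other threads preserve it by stability. Suppose thread $i$ moves.

If $\mathtt{st}_i$ ends in $\mathtt{skip}$, it has one of the two stated forms. The step then stutters, which preserves $\lfloor b\rfloor$. It leads to $\mathtt{skip}$ or to $\mathtt{u};\mathtt{u}^*$, and the latter does not end in $\mathtt{skip}$.

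If $\mathtt{st}_i$ does not end in $\mathtt{skip}$, only two control-flow rules can produce a program that does.

- For $c\xrightarrow{c}\mathtt{skip}$, we have $\sigma_i\in W(c,b)$, so the new history lies in $\lfloor b\rfloor$.
- For $\mathtt{u}^*\xrightarrow{\mathtt{skip}}\mathtt{skip}+(\mathtt{u};\mathtt{u}^*)$, property (Unroll) gives $\sigma_i\in\lfloor W(\mathtt{u}^*,b)\rfloor\subseteq\lfloor b\rfloor$, so $\hat\sigma_i\in\lfloor b\rfloor$.

The invariant is thus maintained, and every terminated thread has its history in $b$. ∎
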